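# The Borkar–Meyn Theorem under Ergodicity Alone: Exact Conditions on the Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Borkar–Meyn theorem deduces the stability of a stochastic approximation algorithm from that of an ODE at infinity. Its extension to Markovian noise by Liu, Chen and Zhang assumes Lipschitz updates and noise that averages out at a speed matched to the learning rates. We remove both requirements. For ergodic noise with a first moment and possibly discontinuous updates, we determine exactly which vanishing, nonsummable, nonincreasing learning rates guarantee stability. All of them keep the iterates in a fixed ball for all but a vanishing fraction of the ODE time. Boundedness in probability is guaranteed if and only if an explicit counting condition holds. This condition admits $n^{-\beta}$ for every $\beta\in(0,1]$ but excludes some square summable rates. Almost sure boundedness is guaranteed if and only if the rates are $O(1/n)$. The proofs rest on a pathwise comparison with a queue, which also yields a strict generalization of the theorem of Liu, Chen and Zhang.

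## 1 Introduction

Many algorithms in optimization and reinforcement learning (RL) are stochastic approximations, that is, recursions of the form
$$x_{n+1}=x_n+\alpha(n)H(x_n,Y_{n+1}),\qquad n=0,1,\dots\tag{1}$$
The iterates $x_n$ lie in $\mathbb R^d$, the $\alpha(n)$ are learning rates, and the noise $\{Y_n\}$ takes values in a general space $\mathcal Y$. The ODE method compares (1) with
$$\dot x=h(x),\tag{2}$$
where $h$ is the stationary mean of $H$. The comparison is useful only if the iterates stay bounded. For martingale difference noise, Borkar and Meyn (2000) showed that they do when the ODE driven by $h_\infty(x)=\lim_{c\to\infty}h(cx)/c$ is asymptotically stable.

Liu, Chen and Zhang (2025), hereafter LCZ, carried this criterion over to Markovian noise. Their Theorem 7 gives $\sup_n\|x_n\|<\infty$ a.s. under three main hypotheses.

- The update $H(\cdot,y)$ is Lipschitz with an integrable constant.
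- Its rescaling satisfies an exact identity $H(cx,y)/c-H_\infty(x,y)=\kappa(c)b(x,y)$.
- The noise obeys a law of large numbers with a rate: $\alpha(n)\sum_{i\le n}(f(Y_i)-\mathbb Ef)\to0$ for certain functions $f$. A geometric drift condition with second moments may be used instead.

For $\alpha(n)=1/n$, the third hypothesis is the ordinary strong law. For slower learning rates it requires quantitative information about the noise. Accordingly, LCZ treat off-policy RL with eligibility traces only for rates of order $1/n$.

*We prove a Borkar–Meyn theorem that needs none of these three hypotheses, and we show that its conditions on the learning rates are necessary.* Among nonincreasing rates with $\alpha(n)\to0$ and $\sum\alpha(n)=\infty$, the answer is as follows, with $\Lambda$ defined in (3).

| Form of stability | Guaranteed for every ergodic noise |
|---|---|
| A.s., a vanishing fraction of ODE time is spent outside a fixed ball | always |
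| Boundedness in probability | if and only if $\Lambda<\infty$ |
| Almost sure boundedness | if and only if $\sup_n n\alpha(n)<\infty$ |

Earlier proofs show that the rescaled iterates track an ODE on late time windows. Under ergodicity alone, tracking can fail infinitely often, so we must control how far the iterates escape and how quickly they return. We bound $\log(1+\|x_n\|)$ by the workload of a queue whose input is stationary and has arbitrarily small mean. Each row of the table then becomes a statement about this queue. The theorem of LCZ corresponds to an input that tends to zero.

## 2 Main Results

The space $\mathcal Y$ is standard Borel, $H$ is measurable, and the norm is Euclidean. Write
$$\langle x\rangle=1+\|x\|,\qquad p(x)=\frac{x}{\langle x\rangle},\qquad t(m,n)=\sum_{k=m}^{n-1}\alpha(k).$$
Let $\mathbb B$ be the closed unit ball and $\mathbb S$ the unit sphere. For $u\in\mathbb S$, the statement $p(x)\to u$ means that $x$ tends to infinity in the direction $u$.

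**Assumption 1.** On an extension of the probability space there are a stationary ergodic sequence $\{Y_n^*\}_{n\in\mathbb Z}$ and an integer valued random variable $\tau$ such that
$$\Delta_n:=\sup_x\frac{\|H(x,Y_{n+1})-H(x,Y^*_{n+1+\tau})\|}{\langle x\rangle}\to0\quad\text{a.s.}$$

We write $d_{\mathcal Y}$ for the law of $Y_0^*$, set $\bar f=\mathbb E_{y\sim d_{\mathcal Y}}f(y)$, and define $h(x)=\mathbb E_{y\sim d_{\mathcal Y}}H(x,y)$.

**Remark 1.** Assumption 1 holds for every stationary ergodic sequence, Markovian or not. It holds for every positive Harris chain from every initial state, periodic chains included. Indeed, such a chain has only constant bounded harmonic functions (Meyn and Tweedie, 2009, Chapter 17). It can therefore be coupled to agree eventually with a random shift of its stationary version (Aldous and Thorisson, 1993). Section 5 verifies the assumption for off-policy traces.

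**Assumption 2.** The learning rates are positive and nonincreasing, with $\alpha(n)\to0$ and $\sum_n\alpha(n)=\infty$.

Stability in probability is governed by
$$\Lambda=\sup_{n,b\in\{1,2,\dots\}}\frac{|E(n,b)|}{b},\qquad E(n,b)=\{0\le k<n:\ b\,\alpha(k)\ge1+t(k,n)\}.\tag{3}$$
Informally, $k\in E(n,b)$ if a run of $b$ bad samples ending at time $k$ is still felt at time $n$.

**Remark 2.** If $\sup_n\alpha(n)/\alpha(2n)<\infty$, then $\Lambda<\infty$. This covers $(n+1)^{-\beta}$ for all $\beta\in(0,1]$, and also $1/\log(n+2)$. On the other hand, some rates satisfy Assumption 2 of LCZ and $\sum\alpha(n)^2<\infty$, yet have $\Lambda=\infty$. Both claims are proved in Appendix B.9.

**Assumption 3.** There is a measurable $L$ with $\bar L<\infty$ such that $\|H(x,y)\|\le L(y)\langle x\rangle$ for all $x,y$.

**Assumption 4.** For each $u\in\mathbb S$, the limit $H_\infty(u,y)=\lim_{p(x)\to u}H(x,y)/\langle x\rangle$ exists for $d_{\mathcal Y}$-almost every $y$. The null set may depend on $u$.

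**Remark 3.** Assumptions 3 and 4 follow from Assumptions 3 and 4 of LCZ and are strictly weaker. They allow $H(x,y)=y-2x+\tanh x$, which violates the rescaling identity. They also allow the discontinuous update $(y_2-y_1^\top x)\mathbf 1\{y_1^\top x>0\}y_1$ of a rectified linear unit with square integrable data.

By dominated convergence we may define
$$h_\infty(cu)=c\lim_{p(x)\to u}\frac{h(x)}{\langle x\rangle},\qquad c\ge0,\ u\in\mathbb S.\tag{4}$$
Since the limit exists along every approach to every $u$, the function $h_\infty$ is continuous.

**Assumption 5.** The origin is globally asymptotically stable for $\dot x=h_\infty(x)$.

When an ODE has several solutions from one point, stability refers to all of them.

**Theorem 1.** *Let Assumptions 1–5 hold. There is $R<\infty$, depending only on $H$ and $d_{\mathcal Y}$, with the following properties.*

*(i) Almost surely,*
$$\lim_{n\to\infty}\frac1{t(0,n)}\sum_{k<n}\alpha(k)\mathbf 1\{\|x_k\|>R\}=0.$$

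*(ii) If $\Lambda<\infty$, then $\mathbb P(\|x_n\|>R)\to0$.*

*(iii) If $\sup_nn\alpha(n)<\infty$, then almost surely $\|x_n\|>R$ for only finitely many $n$.*

Section 4 contains the proof. The null set in (i) and (iii) does not depend on the learning rates, so these parts also cover rates chosen from the data. The conditions in (ii) and (iii) cannot be weakened, even for scalar affine updates with bounded coefficients.

**Theorem 2.** *Let Assumption 2 hold. In each case below there are an irreducible, aperiodic, positive recurrent chain on $\{0,1,\dots\}$ and an update $H(x,y)=\vartheta(1+\sigma(y)x)$, with $\vartheta>0$ and $\sigma(y)=\pm1$, that satisfy Assumptions 1 and 3–5 and behave as stated from $x_0=1$.*

*(a) If $\Lambda=\infty$, then $x_{n_j}\to\infty$ a.s. along a deterministic sequence $n_j\to\infty$.*

*(b) If $\sup_nn\alpha(n)=\infty$, then $\sup_nx_n=\infty$ a.s.*

See Appendix B.6 for the construction. Together with Remark 2, the two theorems show that square summability is neither necessary nor sufficient for stability in probability.

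Constant learning rates are covered as well (Section 4.4).

**Theorem 3.** *Let Assumptions 1 and 3–5 hold, and let $\alpha(n)\equiv a$. For all sufficiently small $a>0$, the laws of the $x_n$ are tight. With $R$ as in Theorem 1,*
$$\lim_{a\downarrow0}\limsup_{n\to\infty}\mathbb P(\|x_n\|>R)=0.$$

**Corollary 1.** *Suppose in addition that, for each $x$, the function $H(\cdot,y)$ is continuous at $x$ for almost every $y$. Let the compact set $\mathcal A$ be globally asymptotically stable for (2). Then, for every $\epsilon>0$, Theorems 1 and 3 hold with the event $\{\|x_n\|>R\}$ replaced by $\{\operatorname{dist}(x_n,\mathcal A)>\epsilon\}$.*

Appendix B.7 gives the proof. If $\mathcal A=\{x_*\}$, part (i) yields a strongly consistent estimator for every rate in Assumption 2. Namely, any coordinatewise median of $x_0,\dots,x_n$ with weights $\alpha(0),\dots,\alpha(n)$ converges to $x_*$ a.s.

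When a rate of averaging is available, the same method gives almost sure stability for slower learning rates. Fix a probability measure $d_{\mathcal Y}$. Call an integrable $f$ *regular* if its asymptotic rate of change (Kushner and Yin, 2003) vanishes:
$$\lim_{m\to\infty}\ \max_{n\ge m:\ t(m,n)\le2}\Big\|\sum_{k=m}^{n-1}\alpha(k)\big(f(Y_{k+1})-\bar f\big)\Big\|=0\quad\text{a.s.}$$
A *$\kappa$-bracket* of $H$ at $w\in\mathbb B$ is a pair of integrable functions $(G,\omega)$ with $\bar\omega\le\kappa$ such that
$$\big\|H(x,y)/\langle x\rangle-G(y)\big\|\le\omega(y)\tag{5}$$
for all $y$ and all $x$ with $p(x)$ in some neighborhood of $w$. If $\kappa$-brackets exist at $u\in\mathbb S$ for every $\kappa>0$, the limit in (4) exists by the Cauchy criterion.

**Theorem 4.** *Let $H(x,y)=H^0(x,y)+H^1(y)$, where $H^1$ is regular with mean zero. Suppose that $H^0$ satisfies Assumption 3 with a regular $L$, and has a $\kappa$-bracket of regular functions at every $u\in\mathbb S$ for every $\kappa>0$. Under Assumptions 2 and 5, there is a deterministic $R$ such that $\limsup_n\|x_n\|\le R$ a.s.*

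*These hypotheses hold whenever those of Theorem 7 of LCZ do. They also hold under Assumptions 2–5 if every measurable $f$ with $|f|\le L$ is regular.*

This is proved in Appendix B.8. Appendix B.9 shows that the hypothesis of LCZ on $H_\infty$, although it can be weakened, cannot simply be deleted.

## 3 Related Work

**General $H$.** The closest work is LCZ, whose main theorem is contained in Theorem 4. Borkar et al. (2025) consider Lipschitz updates and geometrically ergodic noise. Under a Donsker–Varadhan drift condition they also obtain moment bounds and a central limit theorem. Under the same condition, Lauand and Meyn (2024) prove almost sure convergence for the rates $n^{-\beta}$, $\beta\in(0,1)$. Theorem 2(b) shows that this conclusion fails under positive recurrence alone, and Corollary 1 identifies what survives.

Mahadevan et al. (2026) extend LCZ to two timescales, keeping the Lipschitz and averaging hypotheses. Laruelle and Pagès (2012) allow non-Markovian noise but assume a rate of averaging. Fort et al. (2016) allow discontinuous updates and enforce stability by restarts. We know of no earlier characterization of the learning rates for stability in probability under ergodicity alone.

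**Linear $H$.** Ergodic noise is classical for linear recursions with a definite mean matrix. See Walk and Zsidó (1989) for rates of order $1/n$, and Györfi and Walk (1996) for linear regression with a constant rate. In the linear case we only need the mean matrix to be Hurwitz.

**Techniques.** We borrow the following tools.

- Brackets go back to Wald (1949).
- Perturbed Lyapunov functions are developed in Kushner and Yin (2003). Vidyasagar (2023) uses converse Lyapunov theorems for stability under martingale noise.
- Lemma 3 is the coboundary approximation from the classical proof of the ergodic theorem.
- The decomposition (12) is of the type studied by Wang et al. (1996).
- Stationary queues are due to Loynes (1962).
- Condition (3) is a time-reversed relative of the counting condition of Jamison et al. (1965). Lemma 6 is in the spirit of the cone condition of Bellow et al. (1990) for moving averages.

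## 4 Proof of Theorem 1

Section 4.1 reduces the noise to finitely many scalar functions. Section 4.2 compares the iterates with a queue. Section 4.3 bounds its workload, and Section 4.4 concludes. Proofs of the lemmas are in Appendices B.1–B.5.

### 4.1 Reduction to Finitely Many Functions

A *certificate* for $H$ consists of a smooth $U:\mathbb R^d\to[0,\infty)$, functions $\chi_1,\dots,\chi_I:\mathbb R^d\to[0,1]$, integrable functions $f_1,\dots,f_I$ on $\mathcal Y$, and positive constants $r,c,K$. With $\Gamma(x)=\langle x\rangle\nabla U(x)$, they must satisfy:

- **(C1)** $|U(x)-\log\langle x\rangle|\le K$, $\ \|\Gamma(x)\|\le K$, and $\langle x\rangle^2\|\nabla^2U(x)\|\le K$.
- **(C2)** $|\chi_i(x')-\chi_i(x)|\le K\|x'-x\|/\langle x\rangle$, and $\sum_i\chi_i=1$ on $\{U\ge r\}$.
- **(C3)** $\bar f_i\le-2c$, and $\Gamma(z)^\top H(x,y)/\langle x\rangle\le f_i(y)$ for all $y$ whenever $\chi_i(z)>0$ and $\|x-z\|\le1/K$.

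**Lemma 1.** *(a) Under Assumptions 3 and 4, $H$ has $\kappa$-brackets at all $u\in\mathbb S$ for all $\kappa>0$, with $\|G\|\le L$ and $\omega\le2L$.*

*(b) Let Assumptions 3 and 5 hold, and let a $\kappa$-bracket be given at every $u\in\mathbb S$ for every $\kappa>0$. Then $H$ has a certificate in which each $f_i$ is a linear combination of $L$ and the components of a given bracket.*

### 4.2 Comparison with a Queue

Fix a certificate, and put $K_1=10K+2$, $C=K+K_1+2$ and $\delta=c/(2C)$. The central estimate is deterministic.

**Lemma 2.** *Let $\varepsilon,\mu_0>0$ and $\mu_1=\dots=\mu_I=-c$. There is $\eta>0$ with the following property. Suppose that, for all $k\ge N$, we have $z_{k+1}=z_k+\alpha(k)v_k$ with $0<\alpha(k)\le\eta$, and that there are numbers $f_{i,k}$, $g_k\ge0$ and $q_{i,k}\in[-\eta,\eta]$ such that*
$$\|v_k\|\le f_{0,k}\langle z_k\rangle,\qquad\nabla U(z_k)^\top v_k\le f_{i,k}\ \text{ if }\chi_i(z_k)>0\quad(1\le i\le I),\tag{6}$$
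$$\alpha(k)f_{i,k}\le\alpha(k)(\mu_i+g_k)+q_{i,k}-q_{i,k+1}\quad(0\le i\le I).\tag{7}$$
*Let $D(m,n)=\sum_{k=m}^{n-1}\alpha(k)(g_k-\delta)$. Then for all $n\ge N$,*
$$U(z_n)\le\varepsilon+\max\Big\{U(z_N)+CD(N,n),\ \ r+C\max_{N\le m\le n}D(m,n)\Big\}.$$

Ergodicity supplies (7) through the next lemma.

**Lemma 3.** *For an integrable real $f$ and $\kappa>0$, we can write*
$$f(Y^*_{k+1})=\bar f+\psi_k-\psi_{k+1}+\xi_k,$$
*where $(\psi_k,\xi_k)$ is a fixed measurable function of $(Y^*_{k+j})_{j\ge1}$, $\psi_k$ is nonnegative and bounded, and $\mathbb E|\xi_0|\le\kappa$.*

**Lemma 4.** *Let $n^{-1}\sum_{k<n}g_k\to\bar g$ and $\varepsilon'>0$. There is $m_0$ such that, for all positive nonincreasing $\alpha$ and all $n\ge m\ge m_0$,*
$$\Big|\sum_{k=m}^{n-1}\alpha(k)(g_k-\bar g)\Big|\le\varepsilon'\big(2m\alpha(m)+t(m,n)\big).$$
*If $\sum\alpha(k)=\infty$, then $\sum_{k=m}^{n-1}\alpha(k)g_k/t(m,n)\to\bar g$ for each fixed $m$.*

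Lemmas 2–4 combine as follows. The constants $C$ and $\delta$ do not depend on $\kappa$.

**Lemma 5.** *Let Assumptions 1 and 3 hold, and let $\varepsilon>0$ and $\kappa\in(0,\delta)$. There are $a_\kappa>0$ and a nonnegative stationary ergodic sequence $\{g_k\}_{k\in\mathbb Z}$ with $\mathbb Eg_0\le\kappa$ such that the following holds almost surely. For every positive nonincreasing $\alpha$ with $\sum\alpha(n)=\infty$ and $\lim\alpha(n)<a_\kappa$, and for all sufficiently large $n$,*
$$U(x_n)\le r+\varepsilon+CW_n,\qquad W_n=\max_{0\le m\le n}\sum_{k=m}^{n-1}\alpha(k)(g_{k+\tau}-\delta).\tag{8}$$

The sequence $W_n$ is the workload of a queue: $W_0=0$ and $W_{n+1}=\big(W_n+\alpha(n)(g_{n+\tau}-\delta)\big)^+$.

### 4.3 A Maximal Inequality

Seen backward from time $n$, the weights in (8) increase, so the usual maximal inequality does not apply. This is where $\Lambda$ enters.

**Lemma 6.** *Let $\{g_k\}_{k\in\mathbb Z}$ be nonnegative, stationary and ergodic. Let $\alpha$ be positive and nonincreasing with $\Lambda<\infty$. For all $n\ge1$ and $\zeta>0$,*
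$$\mathbb P\Big(\max_{0\le m<n}\frac{\sum_{k=m}^{n-1}\alpha(k)g_k}{1+t(m,n)}>\zeta\Big)\le\frac{(4\Lambda+2)\,\mathbb Eg_0}{\zeta}.$$

### 4.4 Completing the Proof

Take any certificate and any $\varepsilon>0$. We prove (i)–(iii) for the events
$$B_n=\{U(x_n)>r+2\varepsilon\}.$$
Theorem 1 then follows from Lemma 1 and (C1), with $\varepsilon=1$ and $R=e^{r+2+K}$. By (8), almost surely $B_n$ implies $W_n>\varepsilon/C$ for all large $n$.

*Part (i).* The recursion for $W_n$ gives
$$W_{k+1}-W_k\le\alpha(k)\big(g_{k+\tau}-\delta\mathbf 1\{W_{k+1}>0\}\big).$$
Summing, and using $W_0=0\le W_n$ and $\alpha(k+1)\le\alpha(k)$, we get
$$\delta\sum_{k<n}\alpha(k)\mathbf 1\{W_k>0\}\le\sum_{k<n}\alpha(k)g_{k+\tau}.$$
By the ergodic theorem and Lemma 4, $\limsup_nt(0,n)^{-1}\sum_{k<n}\alpha(k)\mathbf 1_{B_k}\le\kappa/\delta$ a.s. Let $\kappa\to0$ along a sequence.

*Part (ii).* Put $\zeta=\min\{\delta,\varepsilon/C\}$. If $W_n>\varepsilon/C$ and $\tau=j$, then the event of Lemma 6 occurs for the stationary sequence $\{g_{k+j}\}_k$. A union bound gives, for every $J$,
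$$\limsup_n\mathbb P(B_n)\le\mathbb P(|\tau|>J)+(2J+1)(4\Lambda+2)\kappa/\zeta.$$
Let $\kappa\to0$ and then $J\to\infty$.

*Part (iii).* Let $n\alpha(n)\le M$, and take $\kappa=\delta/2$ and $\varepsilon'\le\delta/2$. By Lemma 4, the sums in (8) with $m\ge m_0$ are at most $2M\varepsilon'$. Each of the finitely many sums with $m<m_0$ tends to $-\infty$. Since $\varepsilon'$ is arbitrary, $W_n\to0$ a.s. Hence $B_n$ occurs only finitely often. ∎

*Proof of Theorem 3.* If $a<a_\kappa$, then (8) holds and $W_n\le aQ'_{n+\tau}$, where
$$Q'_n=\sup_{m\le n}\sum_{k=m}^{n-1}(g_k-\delta).$$
The sequence $Q'_n$ is stationary and finite a.s. Thus $\{Q'_{n+\tau}\}$ is tight, and so is $\{x_n\}$. Theorem A.3, in reversed time, gives $\mathbb P(Q'_0>0)\le\kappa/\delta$. Therefore
$$\limsup_n\mathbb P(B_n)\le\mathbb P(|\tau|>J)+(2J+1)\kappa/\delta.$$
Let $a\to0$, then $\kappa\to0$, then $J\to\infty$. ∎

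## 5 Applications in Reinforcement Learning

Consider a finite Markov decision process with discount $\gamma\in[0,1)$ and rewards $R_{t+1}$ determined by $(S_t,A_t)$. The target policy is $\pi$. The behavior policy $\mu$ is positive and induces an irreducible chain. The features $\phi_t=\phi(S_t)$ come from a matrix of full column rank. Put
$$\rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad\delta_t=R_{t+1}+(\gamma\phi_{t+1}-\phi_t)^\top\theta_t.$$
For $\lambda\in[0,1]$ and a positive interest function $i$, emphatic temporal difference learning, ETD($\lambda$), is
$$F_t=\gamma\rho_{t-1}F_{t-1}+i(S_t),\qquad M_t=\lambda i(S_t)+(1-\lambda)F_t,$$
$$e_t=\lambda\gamma\rho_{t-1}e_{t-1}+M_t\phi_t,\qquad\theta_{t+1}=\theta_t+\alpha(t)\rho_t\delta_te_t.$$
Gradient temporal difference learning, GTD($\lambda$), uses the same trace with $M_t=1$ and the updates
$$\nu_{t+1}=\nu_t+\alpha(t)(\rho_t\delta_te_t-\phi_t\phi_t^\top\nu_t),\qquad\theta_{t+1}=\theta_t+\alpha(t)\rho_t(\phi_t-\gamma\phi_{t+1})e_t^\top\nu_t.$$

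Both have the form (1), where $Y_{t+1}$ consists of $(S_t,A_t,S_{t+1})$ and the traces at time $t$. This chain has a unique invariant law (Yu, 2012, 2015). For GTD($\lambda$) we assume, as LCZ do, that the stationary mean of $\rho_te_t(\gamma\phi_{t+1}-\phi_t)^\top$ is nonsingular. In both cases $h$ is then affine with a Hurwitz matrix (LCZ, Sections 5.3 and 5.4). Let $\theta_*$ be the $\theta$-component of its zero.

LCZ prove convergence for $\alpha(t)=B_1/(t+B_2)$. Yu (2016) treats slower and constant rates for ETD($\lambda$), but constrains the iterates to a bounded set. No constraint is needed.

**Theorem 5.** *For both algorithms, under Assumption 2, the $\alpha$-weighted coordinatewise medians of $\theta_0,\dots,\theta_t$ converge to $\theta_*$ a.s. If also $\Lambda<\infty$, then $\theta_t\to\theta_*$ in probability. For constant rates $a$ and every $\epsilon>0$,*
$$\lim_{a\downarrow0}\limsup_t\mathbb P(\|\theta_t-\theta_*\|>\epsilon)=0.$$

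*Proof.* Let $\{(S_t^*,A_t^*)\}_{t\in\mathbb Z}$ be a stationary trajectory under $\mu$, independent of the initial condition. Let $\tau$ be the first $t\ge0$ with $S_t^*=S_0$. By the strong Markov property, we may take $(S_t,A_t)=(S^*_{t+\tau},A^*_{t+\tau})$ for $t\ge0$.

Define $F_t^*$ and then $e_t^*$ by unrolling their recursions into the infinite past. Each $\rho_t^*$ has conditional mean one given the history up to $S_t^*$. Since $\gamma<1$, both series converge absolutely in $L^1$. The resulting sequence $Y^*$ is stationary and ergodic, and its marginal is the invariant law.

Subtracting the recursions gives, for a finite random $\Xi$,
$$\|e_t-e^*_{t+\tau}\|\le\Xi\,(1+t)\,\gamma^t\rho_0\cdots\rho_{t-1}.$$
The product $\rho_0\cdots\rho_{t-1}$ is a nonnegative martingale and hence is bounded a.s. So the difference tends to zero a.s.

The update is affine in $x$, with coefficients affine in $e$. Assumptions 1, 3 and 4 follow. The Hurwitz property gives Assumption 5 and the global asymptotic stability of (2). Now apply Corollary 1. ∎

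## 6 Conclusion

Ergodicity, a first moment and a limit at infinity suffice for the Borkar–Meyn criterion. The learning rates determine which form of stability it delivers.

Our necessary conditions concern guarantees over all ergodic noise, and a particular chain may tolerate more, as Theorem 4 shows. We obtain no moment bounds, which can fail even for geometrically ergodic noise (Borkar et al., 2025). Noise whose transitions depend on the iterates is not treated here.

## Appendix A. Mathematical Background

**Theorem A.1** (Rosier, 1992). *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous with $F(cx)=cF(x)$ for $c>0$, and let the origin be asymptotically stable for $\dot x=F(x)$. There is a function $V$, smooth and positive off the origin, with $V(cx)=cV(x)$ for $c\ge0$ and $\nabla V^\top F<0$ off the origin.*

Rosier's function is homogeneous of a higher degree, and we take its root.

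**Theorem A.2** (Teel and Praly, 2000). *Let $F$ be continuous, and let the compact set $\mathcal A$ be globally asymptotically stable for $\dot x=F(x)$. There is a smooth $V_0\ge0$ that vanishes exactly on $\mathcal A$, tends to infinity with $\|x\|$, and satisfies $\nabla V_0^\top F<0$ off $\mathcal A$.*

**Theorem A.3** (ergodic theorem and maximal inequality). *The averages of an integrable stationary ergodic sequence $\{g_k\}$ converge to $\mathbb Eg_0$ a.s. and in $L^1$. If $g_k\ge0$ and $\zeta>0$, then*
$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{k=0}^{n-1}g_k>\zeta\Big)\le\frac{\mathbb Eg_0}{\zeta}.$$

## Appendix B. Technical Proofs

### B.1 Proof of Lemma 1

(a) Let $G=H_\infty(u,\cdot)$, set to zero on a Borel null set outside which the limit exists. Define
$$\omega_s(y)=\sup\big\{\|H(x,y)/\langle x\rangle-G(y)\|:\ \|p(x)-u\|<s\big\}\le2L(y).$$
This function is universally measurable and becomes Borel after we replace it by $2L$ on a null set. As $s\downarrow0$, dominated convergence gives $\bar\omega_s\to0$.

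(b) *The function $U$.* Take $V$ from Theorem A.1 for $h_\infty$. Fix any $v\in\mathbb R$. Choose a smooth $\varphi$ with $\varphi=0$ on $(-\infty,v]$, $\varphi'>0$ on $(v,\infty)$, and $\varphi'=1$ on $[v+1,\infty)$. Put $U=\varphi(\log V)$ and $U(0)=0$.

This function is smooth and equals $\log V$ plus a constant outside a compact set. Homogeneity gives (C1). Let $Z=\mathbb S$. For every $w\in Z$,
$$\Gamma_w:=\lim_{p(x)\to w}\Gamma(x)\ \text{ and }\ h_w:=\lim_{p(x)\to w}\frac{h(x)}{\langle x\rangle}\ \text{ exist, and }\ \Gamma_w^\top h_w<0,\tag{9}$$
because $\Gamma_w=\nabla V(w)/V(w)$ and $h_w=h_\infty(w)$.

*The covering.* This step uses only Assumption 3, (C1), (9), the compactness of $Z$, and brackets at the points of $Z$.

Take a $\kappa$-bracket $(G,\omega)$ at $w\in Z$. Choose $s>0$ so that (5) and $\|\Gamma(z)-\Gamma_w\|\le\kappa$ hold whenever $p(x)$ and $p(z)$ are within $3s$ of $w$. For such $x$ and $z$,
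$$\Gamma(z)^\top H(x,y)/\langle x\rangle\le f(y):=\Gamma_w^\top G(y)+K\omega(y)+\kappa L(y).$$
Integrating (5) gives $\|\bar G-h_w\|\le\kappa$. Hence $\bar f\le\Gamma_w^\top h_w+(2K+\bar L)\kappa$, which is negative if $\kappa$ is chosen small.

Cover $Z$ by finitely many of the resulting open balls $B(w_i,s_i)$, with associated functions $f_i$. Let $2c=\min_i(-\bar f_i)$, and set
$$\tilde\chi_i(x)=\min\Big\{1,\Big(2-\frac{\|p(x)-w_i\|}{s_i}\Big)^+\Big\},\qquad\chi_i=\frac{\tilde\chi_i}{\max\{1,\sum_j\tilde\chi_j\}}.$$
Each $\chi_i$ is a Lipschitz function of $p(x)$, and $\|p(x')-p(x)\|\le2\|x'-x\|/\langle x\rangle$. After enlarging $K$, we obtain the first part of (C2) and $2/K\le\min_is_i$. The latter gives (C3), because $\chi_i(z)>0$ implies $\|p(z)-w_i\|<2s_i$.

Finally, $\sum_i\chi_i(x)=1$ whenever $p(x)\in\bigcup_iB(w_i,s_i)$. Since $Z=\mathbb S$, this includes the set $\{U\ge r\}$ for large $r$. ∎

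### B.2 Proof of Lemma 2

If $\|v\|\le s\langle x\rangle$, then
$$U(x+v)-U(x)-\nabla U(x)^\top v\le K_1s\min\{s,1\}.\tag{10}$$
For $s\le1/2$, Taylor's formula and (C1) bound the left side by $2Ks^2$. For $s>1/2$, (C1) bounds it by $2K+\log(1+s)+Ks\le(5K+1)s$.

Write $U_k=U(z_k)$, $s_k=\alpha(k)f_{0,k}\ge0$ and $\eta'=(\mu_0+2)\eta$. By (7), $s_k\le\alpha(k)g_k+\eta'$. Multiplying by $\min\{s_k,1\}$ gives
$$s_k\min\{s_k,1\}\le\alpha(k)g_k+\eta's_k.$$
For every $k\ge N$, (10) also yields
$$U_{k+1}-U_k\le(K+K_1)s_k\le C\alpha(k)(g_k-\delta)+C\eta'+c\eta.\tag{11}$$

Now suppose $U_k\ge r$, so that $\sum_i\chi_i(z_k)=1$. Put $P_k=\sum_{i\ge1}\chi_i(z_k)q_{i,k}$. Averaging (6) and (7) with the weights $\chi_i(z_k)$ gives
$$\alpha(k)\nabla U(z_k)^\top v_k\le\alpha(k)(g_k-c)+P_k-P_{k+1}+\sum_{i\ge1}\big(\chi_i(z_{k+1})-\chi_i(z_k)\big)q_{i,k+1}.$$
By (C2), the last sum is at most $IK\eta s_k$. With $\eta''=IK\eta+K_1\eta'$, inequality (10) gives
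$$U_{k+1}-U_k\le\alpha(k)\big((1+K_1)g_k-c\big)+P_k-P_{k+1}+\eta''s_k.$$

Choose $\eta$ so small that
$$\eta''\le\min\{1,c/(2\mu_0)\}\quad\text{and}\quad C\eta'+c\eta+2(I+1)\eta\le\varepsilon.$$
Bound $s_k$ by (7) with $i=0$, and put $\tilde P_k=P_k+\eta''q_{0,k}$. Then $|\tilde P_k|\le(I+1)\eta$ for all $k\ge N$, and
$$U_{k+1}-U_k\le C\alpha(k)(g_k-\delta)+\tilde P_k-\tilde P_{k+1}\qquad\text{whenever }U_k\ge r.$$

If $U_k\ge r$ for all $N\le k<n$, summing gives $U_n\le U_N+CD(N,n)+\varepsilon$. Otherwise let $m$ be the last index in $[N,n)$ with $U_m<r$. Use (11) at step $m$ and the last display afterward. This gives $U_n\le r+CD(m,n)+\varepsilon$. ∎

### B.3 Proofs of Lemmas 3 and 4

For Lemma 3, choose a bounded $f'$ with $\mathbb E|(f-f')(Y_0^*)|\le\kappa/4$. Let $\tilde f_k=f'(Y^*_{k+1})-\bar{f'}$. By Theorem A.3, there is $M$ with $\mathbb E|M^{-1}\sum_{j=1}^M\tilde f_j|\le\kappa/2$. Put
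$$\psi_k=M\|\tilde f_0\|_\infty+\sum_{j=0}^{M-1}\Big(1-\frac jM\Big)\tilde f_{k+j}.$$
This is nonnegative and bounded, and $\psi_k-\psi_{k+1}=\tilde f_k-M^{-1}\sum_{j=1}^M\tilde f_{k+j}$. The remainder $\xi_k$ is this last average plus the centered value of $f-f'$. Thus $\mathbb E|\xi_0|\le\kappa$. ∎

For Lemma 4, let $T_k=\sum_{j<k}(g_j-\bar g)$, and choose $m_0$ with $|T_k|\le\varepsilon'k$ for $k\ge m_0$. Summation by parts gives
$$\sum_{k=m}^{n-1}\alpha(k)(g_k-\bar g)=\alpha(n)T_n-\alpha(m)T_m+\sum_{k=m}^{n-1}\big(\alpha(k)-\alpha(k+1)\big)T_{k+1}.$$
The same identity with $T_k$ replaced by $k$ reads
$$n\alpha(n)+\sum_{k=m}^{n-1}\big(\alpha(k)-\alpha(k+1)\big)(k+1)=m\alpha(m)+t(m,n).$$
The bound follows. The limit follows by dividing by $t(m,n)\to\infty$, since finitely many terms do not affect it. ∎

### B.4 Proof of Lemma 5

Put $f_0=L$. Apply Lemma 3 to $f_0,\dots,f_I$ with tolerance $\kappa/(I+1)$. This gives $\xi_{i,k}$ and $\psi_{i,k}\in[0,M']$ for some $M'\ge1$. The sequence $g_k=\sum_i|\xi_{i,k}|$ is stationary and ergodic, with mean at most $\kappa$.

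Take $\eta$ from Lemma 2 with $\mu_0=\bar L+1$, and let $a_\kappa=\eta/M'$. Work on the event where $\Delta_k\to0$ and the averages of $g_k$ converge to $\mathbb Eg_0$. It has probability one and does not depend on $\alpha$.

Choose $N$ such that $\alpha(k)\le a_\kappa$ and $\Delta_k\le\min\{1,c/K\}$ for $k\ge N$. Set $z_k=x_k$, $v_k=H(x_k,Y_{k+1})$, $q_{i,k}=\alpha(k)\psi_{i,k+\tau}$, and
$$f_{0,k}=L(Y^*_{k+1+\tau})+\Delta_k,\qquad f_{i,k}=f_i(Y^*_{k+1+\tau})+K\Delta_k\quad(i\ge1).$$
Assumption 3, (C1) and (C3) give (6). Since $\psi\ge0$ and $\alpha$ is nonincreasing,
$$\alpha(k)(\psi_{i,k+\tau}-\psi_{i,k+1+\tau})\le q_{i,k}-q_{i,k+1}.$$
Hence (7) holds with input $g_{k+\tau}$. Because $\mathbb Eg_0<\delta$, Lemma 4 gives $D(N,n)\to-\infty$. Lemma 2 now gives (8). ∎

### B.5 Proof of Lemma 6

We may assume $\mathbb Eg_0<\zeta/2$, since otherwise the bound is at least one. Define the finite stationary ergodic sequence
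$$Q_m=\sup_{j\ge m}\sum_{k=m}^{j-1}(g_k-\zeta/2)\ge0.$$
It satisfies $Q_m\le Q_{m-1}+\zeta/2$. By Theorem A.3, $\mathbb P(Q_0>0)\le2\mathbb Eg_0/\zeta<1$. By ergodicity, the set $\{m:Q_m>0\}$ therefore splits into finite maximal intervals, called busy periods.

Let $\pi_b$ be the probability that $\{0,\dots,b-1\}$ is a busy period. Stationarity gives $\sum_bb\,\pi_b=\mathbb P(Q_0>0)$.

For $0\le m<n$, put $\ell_m=(1+t(m,n))/\alpha(m)$. Then $E(n,b)=\{m:\ell_m\le b\}$. Monotonicity of $\alpha$ gives $\ell_{m-1}\le\ell_m+1$.

Suppose the event of the lemma occurs at $m$. Then
$$\frac\zeta2\big(1+t(m,n)\big)<\sum_{k=m}^{n-1}\alpha(k)(g_k-\zeta/2)\le\alpha(m)Q_m,$$
where the second inequality is Abel's inequality for nonincreasing weights. Thus $Q_m>\zeta\ell_m/2$.

Let $\{s,\dots,s+b-1\}$ be the busy period containing $m$. Since $Q_{s-1}=0$, we have $Q_m\le b\zeta/2$, and so $\ell_m<b$. If $s\ge0$, then $\ell_s\le\ell_m+m-s\le2b$. Therefore
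$$s\in E(n,2b)\cup\{-b+1,\dots,-1\}.$$
This set is deterministic and has at most $(2\Lambda+1)b$ elements. A union bound over $b$ and $s$ bounds the probability by
$$(2\Lambda+1)\sum_bb\,\pi_b\le(4\Lambda+2)\,\mathbb Eg_0/\zeta.\qquad∎$$

### B.6 Proof of Theorem 2

Suppose we are given, for $j\ge1$, integers $b_j\ge j$ and finite sets $E_j\subset\{b_j,b_j+1,\dots\}$ with $|E_j|\ge j2^{j+2}b_j$. They are chosen below.

*The chain.* Let $\{Z_n\}_{n\in\mathbb Z}$ be i.i.d. Their law places mass $2^{-j-2}/b_j$ at $b_j$ for each $j$, with masses added at repeated values, and the remaining mass at $0$. Then $\mathbb EZ_0=1/4$. Define
$$Y_0=0,\qquad Y_{n+1}=\max\{Y_n-1,Z_n\}.$$
The chain is irreducible and aperiodic, since $Z_0$ is unbounded and $\mathbb P(Z_0=0)>0$. The variable $\sup_{i\ge0}(Z_{-i}-i)$ is finite a.s. and its law is invariant. Hence the chain is positive recurrent, and
$$d_{\mathcal Y}(\{y\ge1\})\le\sum_{i\ge0}\mathbb P(Z_0>i)=1/4.$$

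*The update.* Let $\sigma(0)=-1$, let $\sigma(y)=1$ for $y\ge1$, and let $\vartheta=1/(2\alpha(0))$. Then $\bar\sigma\le-1/2$, so Assumptions 1 and 3–5 hold.

By induction, $x_n\ge1$ for all $n$. For $0\le s\le1/2$, we have $\log(1+s)\ge s/2$ and $\log(1-s)\ge-2s$. Hence $\log x_{n+1}-\log x_n$ is at least $\vartheta\alpha(n)/2$ when $Y_{n+1}\ge1$, and is always at least $-2\vartheta\alpha(n)$.

The probability that $Z_{k-b_j}\ne b_j$ for all $k\in E_j$ is at most $e^{-j}$. By the Borel–Cantelli lemma, almost surely, for all large $j$ some $k\in E_j$ has $Z_{k-b_j}=b_j$. For this $k$, we have $Y_{i+1}\ge1$ whenever $k-b_j\le i<k$. Consequently,
$$\log x_n\ge\vartheta\big(b_j\alpha(k)/2-2t(k,n)\big)\qquad\text{for all }n\ge k.$$

*Case (a).* Since $\Lambda=\infty$, there are positive integers $n_j,l_j$ with $|E(n_j,l_j)|\ge4j(j2^{j+2}+1)l_j$. In particular, $n_j\to\infty$. Take $b_j=4jl_j$ and $E_j=E(n_j,l_j)\cap[b_j,\infty)$. Then (3) gives
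$$\log x_{n_j}\ge\vartheta\big(2j(1+t(k,n_j))-2t(k,n_j)\big)\ge2\vartheta j.$$

*Case (b).* Since $n\alpha(n)$ is unbounded, there is $m_j$ with $\alpha(m_j)\le1$ and $m_j\ge(j2^{j+2}+1)\lceil2j/\alpha(m_j)\rceil$. Take $b_j=\lceil2j/\alpha(m_j)\rceil$ and $E_j=\{b_j,\dots,m_j\}$. Then $\log x_k\ge\vartheta j$. ∎

### B.7 Proof of Corollary 1

By dominated convergence, $h$ is continuous. The proof of Lemma 1(a) now gives brackets at every point of $\mathbb B$.

Take $V$ as in Appendix B.1. By (4) and the compactness of $\mathbb S$, we may choose $v$ so large that $\nabla V^\top h<0$ on $\{V\ge e^v\}$ and $\mathcal A\subset\{V<e^v\}$. Let $\varphi$ be the corresponding function from Appendix B.1.

Take $V_0$ from Theorem A.2, and let $M$ be its maximum on $\{V\le e^v\}$. Let $\varphi_0$ be smooth and nondecreasing, equal to the identity on $[0,M]$ and constant on $[M+1,\infty)$. Put
$$U=\varphi(\log V)+\varphi_0(V_0).$$
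This function vanishes exactly on $\mathcal A$. Its second term is constant outside a compact set, so (C1) holds, and (9) still holds on $\mathbb S$.

Both terms have nonpositive derivative along $h$. Off $\mathcal A$, the derivative of the first is negative where $V>e^v$, and that of the second is negative where $V\le e^v$. Thus, for every $r>0$, (9) holds on the compact set $Z=p(\{U\ge r\})\cup\mathbb S$.

The covering step of Appendix B.1 therefore gives a certificate with this $U$ and any $r>0$. Choose $r$ and $\varepsilon$ so small that $\operatorname{dist}(x,\mathcal A)>\epsilon$ implies $U(x)>r+2\varepsilon$. Section 4.4 applies to every certificate and finishes the proof. ∎

### B.8 Proof of Theorem 4

*A decomposition.* For regular $f$, almost surely
$$\alpha(k)\big(f(Y_{k+1})-\bar f\big)=\alpha(k)\xi_k+q_k-q_{k+1}\ \text{ for large }k,\qquad\xi_k\to0,\quad q_k\to0.\tag{12}$$
To see this, split the large integers into consecutive blocks $[m,n)$ with $1\le t(m,n)\le2$. On each block, let $\xi_k$ be the $\alpha$-weighted block average of $f(Y_{j+1})-\bar f$, and put
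$$q_k=-\sum_{j=m}^{k-1}\alpha(j)\big(f(Y_{j+1})-\bar f-\xi_j\big).$$
This vanishes at both ends of the block, so the identity holds. Regularity gives both limits.

*Stability.* Lemma 1(b) gives a certificate for $H^0$ with regular $f_i$. Apply (12) to $H^1$ and put $z_k=x_k+q_k$. Then $z_{k+1}=z_k+\alpha(k)v_k$, where $v_k=H^0(x_k,Y_{k+1})+\xi_k$.

We have $|\langle x_k\rangle/\langle z_k\rangle-1|\le\|q_k\|\to0$. So for large $k$, (C1) and (C3) give (6) with
$$f_{0,k}=2L(Y_{k+1})+1,\qquad f_{i,k}=f_i(Y_{k+1})+c\,\frac{L(Y_{k+1})+1}{\bar L+1}\quad(i\ge1).$$
These are regular functions of $Y_{k+1}$. The first has mean $\mu_0:=2\bar L+1$, and the others have mean at most $-c$.

Applying (12) to them gives (7) with $q_{i,k}\to0$ and $g_k=\sum_i|\xi_{i,k}|\to0$. Take $\varepsilon=1$, and take $N$ so large that Lemma 2 applies and $g_k\le\delta/2$ for $k\ge N$. Then $\limsup_nU(z_n)\le r+1$, and hence $\limsup_n\|x_n\|\le e^{r+1+K}$.

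*The hypotheses of LCZ.* In their setting, $H(\cdot,y)$ is $L_H(y)$-Lipschitz and
$$H(cx,y)/c=H_\infty(x,y)+\kappa(c)b(x,y)\qquad(c\ge1),$$
where $\kappa(c)\to0$ and $b(\cdot,y)$ is $L_b(y)$-Lipschitz. Their Lemma 9 states that $L_H$, $L_b$ and each $H(x,\cdot)$ are regular under either of their noise assumptions. Their Assumptions 2 and 5 imply ours.

Put $H^1(y)=H(0,y)-h(0)$ and $H^0=H-H^1$. Then $H^0$ satisfies Assumption 3 with the regular function $L=L_H+\|h(0)\|$. For $u\in\mathbb S$ and $c\ge1$, the function
$$G_{c,u}(y)=\frac{H(cu,y)-H(0,y)}{c}$$
is regular. For $u'\in\mathbb S$ and $c'\ge1$, comparing first with $G_{c',u'}$ and then with $G_{c',u}$ gives
$$\Big\|\frac{H^0(c'u',y)}{1+c'}-G_{c,u}(y)\Big\|\le\frac{L(y)}{1+c'}+L_H(y)\|u'-u\|+\big(|\kappa(c')|+|\kappa(c)|\big)L_b(y).$$
Given $\varepsilon>0$, the pair $\big(G_{c,u},\ \varepsilon(L+L_b)\big)$ is therefore a regular bracket at $u$ for large $c$. Its mean width tends to zero with $\varepsilon$.

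The last claim of the theorem follows from Lemma 1(a), with $H^1=0$. ∎

### B.9 Examples

*Rates with $\Lambda<\infty$.* Let $\alpha(k)\le C_0\alpha(2k)$ for all $k$. If $n/2\le k<n$, then $t(k,n)\ge(n-k)\alpha(k)/C_0$. If $k<n/2$, then $t(k,n)\ge k\alpha(k)/C_0$. So $k\in E(n,b)$ implies $\min\{k,n-k\}\le C_0b$. Hence $\Lambda\le2C_0+1$.

*Square summable rates with $\Lambda=\infty$.* Let $l_j=2^{j(j+1)/2}$, $n_0=0$ and $n_j=n_{j-1}+jl_j$. Define
$$\alpha(k)=2^{(n_j-k)/l_j}/l_j,\qquad n_{j-1}\le k\le n_j.$$
The definitions agree at the endpoints, and $\alpha$ decreases to zero. For $n_{j-1}\le k<n_j$,
$$\frac{\alpha(k)-\alpha(k+1)}{\alpha(k)}\le\frac1{l_j}\le\alpha(k),\qquad t(k,n_j)\le\frac{\alpha(k)}{1-2^{-1/l_j}}\le2l_j\alpha(k).$$
The $j$th block contributes at least $j$ to $\sum\alpha(k)$ and at most $2^{j+1}/l_{j-1}$ to $\sum\alpha(k)^2$. Thus the rates are square summable and satisfy Assumption 2 of LCZ. The whole block lies in $E(n_j,3l_j)$, so $\Lambda\ge j/3$ for every $j$.

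*Some hypothesis on $H$ at infinity is needed.* Let $\mathcal Y$ be the set of binary sequences $(y_0,y_1,\dots)$, and let $Y_{n+1}=Y_n+1$, with binary carrying. The unique invariant law is that of fair coin tosses.

Let $\sigma(\cdot,y)$ be constant on $(-\infty,1]$ and linear on each $[2^j,2^{j+1}]$, with $\sigma(2^j,y)=(-1)^{y_{j+1}}$ for $j\ge0$. Put $H(x,y)=-x+2x\sigma(x,y)$.

This update is $11$-Lipschitz, and $h(x)=-x$. For every $x$ and $Y_1$, the sequence $H(x,Y_n)$ is periodic with mean $h(x)$. With $\alpha(n)=1/(n+1)$, all hypotheses of LCZ that do not involve $H_\infty$ or $b$ therefore hold.

Now start from $Y_1=0$ and $x_0=1$. Then $Y_{n+1}$ is the binary expansion of $n$, so $\sigma(n+1,Y_{n+1})=1$. Induction gives $x_n=n+1$, which is unbounded.
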